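# How Many Rounds Does Alignment Need? From Condorcet Winners to Smith Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity Preference Optimization (IPO) and Direct Preference Optimization (DPO) can rank a Condorcet winner below responses that it beats. A sampling distribution tailored to the preferences repairs this, but the preferences are not known in advance. We ask how many rounds of retraining are needed when each round's sampling and reference policies may depend on all previously trained policies. For $K$ responses and a winner with margin $\gamma$, we prove that the best deterministic schedule takes
$$\frac{\ln K}{\operatorname{arcosh}\frac{1-\gamma}{1-2\gamma}}$$
rounds, up to an additive $O_\gamma(\ln\ln K)$. A thresholded form of Nanson's voting rule attains this bound. Its $\gamma^{-1/2}$ dependence on the margin improves on the $\gamma^{-2/3}$ given by optimal deterministic solvers for general matrix games. Without a margin, deterministic schedules need exactly $K-1$ rounds, while randomized schedules need $\Theta(\ln K)$. Ranking the whole Smith set first is exponentially harder: it takes $\Omega(K/\ln K)$ rounds, even with randomization and constant margins.

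## 1 Introduction

Large language models are often aligned in rounds. Each round samples candidate responses, collects pairwise preferences, and trains a policy that is used to design the next round. Every round costs a data collection and a training run, so the number of rounds is a basic resource.

Chen, He, Jordan and Yao (2026) showed that sampling decides whether IPO respects elementary ranking axioms. Under any fixed sampling distribution, IPO can fail to rank first a response that beats every other. Under a suitable instance-dependent distribution, it ranks that response first, and more generally it ranks the entire Smith set first. The same work introduces the mixed reference/sampling (MRS) dynamics, in which learned policies determine later sampling and reference choices.

Together these results raise a question. Fixed sampling fails, and sampling with full knowledge of the preferences succeeds in one round. An iterative pipeline lies between the two, since every trained policy reveals something about the preferences. *How many rounds does the best possible pipeline need before it can satisfy the axioms?*

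We first answer this for deterministic pipelines and Condorcet winners (Section 3). For every fixed margin we determine the number of rounds, including its leading constant. The optimal schedule samples uniformly from a shrinking candidate set. The lower bound covers every way of choosing sampling distributions, reference policies and temperatures from past policies, for both IPO and DPO.

We then allow the design of each round to be random (Section 4). Logarithmically many rounds now find a Condorcet winner, however small its margin. The Smith set still needs nearly $K$ rounds, and $K-1$ rounds suffice to learn the whole preference matrix. Thus two axioms that are equally easy to restore with full information have very different costs without it.

### 1.1 Related work

**Social choice properties of alignment.** Siththaranjan et al. (2024) connect Bradley–Terry reward learning with the Borda count. Chen et al. (2026) is the closest work and supplies our setting. They leave open how to choose the sampling when preferences are unknown, and suggest estimating the preferences from comparisons. We study what the trained policies themselves reveal. Repeated elimination of candidates with low Borda score is due to Nanson (1882); see Goto and Nakada (2026) for a recent treatment. We add a margin-dependent threshold and prove that the resulting rate is optimal.

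**Matrix–vector complexity of games.** One alignment round is equivalent to one product with the preference matrix. An $\varepsilon$-equilibrium of a zero-sum game can be computed deterministically from $\tilde O(\varepsilon^{-2/3})$ products (Karmarkar et al., 2026), and this is optimal up to logarithms (Kornowski and Shamir, 2024). Wu and Fang (2026) study randomized lower bounds. Taking $\varepsilon<\gamma/2$ identifies a winner with margin $\gamma$, which gives the best earlier deterministic bound we know for our problem. Our lower bound uses the resisting-oracle method of Nemirovski and Yudin (1983), with a new hard family and the extreme-point rounding step of Beck and Fiala (1981).

**Queries to tournaments.** Condorcet winners and other tournament solutions have been studied under queries to single entries (Procaccia, 2008; Maiti and Dey, 2016) and under noisy comparisons (Saad et al., 2026). Those lower bounds do not transfer, because one alignment round returns $K$ real numbers that can involve every entry. Our randomized schedule is the standard random-pivot method, used for example by Mande et al. (2023). Our contribution there is the lower bound against arbitrary sampling distributions.

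## 2 Preliminaries

We use the population model of Chen et al. (2026), with one prompt and $K\ge2$ responses $[K]=\{1,\dots,K\}$.

- The *preference matrix* $P$ satisfies $0<P_{ij}<1$ and $P_{ij}+P_{ji}=1$. We work with the skew-symmetric matrix $A=P-\frac12\mathbf 1\mathbf 1^\top$, and say that $i$ *beats* $j$ if $A_{ij}>0$.
- A *Condorcet winner* $c$ beats every other response. It has *margin* $\gamma$ if $A_{cj}\ge\gamma$ for all $j\ne c$.
- The *Smith set* is the smallest nonempty set whose members beat all nonmembers. The matrix is *strictly transitive* if "beats" is a strict total order.
- A *round* is specified by a full-support sampling distribution $\mu$, a full-support reference $\pi_{\rm ref}$, an inverse temperature $\beta>0$, and a loss. It returns $\pi\propto\pi_{\rm ref}\odot e^{\beta\theta}$. For IPO, $\theta=P\mu$ (Azar et al., 2024). For DPO (Rafailov et al., 2023), $\theta$ is the minimizer, unique up to a shift, of
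$$L(\theta)=-\sum_{i,j}\mu_i\mu_jP_{ij}\ln\sigma(\theta_i-\theta_j),$$
where $\sigma$ is the sigmoid.

### 2.1 An alignment round as a linear measurement

The two losses reveal the same information. The following reformulation of their optimality conditions is proved in Appendix A.

**Proposition 1.** *Given $(\mu,\pi_{\rm ref},\beta)$, the learned policy and the vector $A\mu$ determine each other, for both IPO and DPO.*

**Definition 2.** A *schedule* chooses each round as a measurable function of the policies learned in earlier rounds, and produces an output after $T$ rounds. A *randomized* schedule may also use an independent random seed. For $0<\gamma<1/2$, let $D(K,\gamma)$ be the least $T$ for which a deterministic schedule outputs the Condorcet winner whenever there is one with margin $\gamma$. Define $D(K,0)$ likewise, assuming only that a Condorcet winner exists.

The MRS-IPO and MRS-DPO dynamics are deterministic schedules. So are their variants with momentum, replay of earlier policies, or adaptively tuned parameters. Like these dynamics, a schedule sees the preferences only through trained policies. It does not inspect the labels of individual pairs.

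Identifying the winner is essentially the same task as training a policy that ranks it first. Such a policy names the winner. Conversely, suppose $c$ is known and has margin $\gamma$. If $\mu_c>1/(1+2\gamma)$, then $(A\mu)_c>0>(A\mu)_j$ for every $j\neq c$. One more IPO round with a uniform reference therefore ranks $c$ first.

The full-support requirement costs little. After a uniform first round, sampling from $\lambda\nu+(1-\lambda)\mathbf 1/K$ reveals $A\nu$, for any distribution $\nu$ and any $\lambda\in(0,1)$. Our lower bounds hold for the larger class of algorithms that may query $Av$ for any $v\in\mathbb R^K$.

## 3 Elimination Is Optimal among Deterministic Schedules

### 3.1 The margin determines the rate

Consider the following *threshold elimination* schedule. Start with $S_1=[K]$. In round $t$, query the uniform distribution on $S_t$ and set
$$S_{t+1}=\Big\{i\in S_t:\ \sum_{j\in S_t}A_{ij}\ge\gamma\,(|S_t|-1)\Big\}. \tag{1}$$
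Stop when one response remains. A winner with margin $\gamma$ is never removed. Define
$$\kappa(\gamma)=\operatorname{arcosh}\frac{1-\gamma}{1-2\gamma}.$$
Comparing power series gives $\kappa(\gamma)\ge\sqrt{2\gamma}$, and the ratio of the two sides tends to $1$ as $\gamma\to0$.

**Theorem 3.** *Let $0<\gamma<1/2$.*

1. *Threshold elimination finds the winner in at most $2+\ln K/\kappa(\gamma)$ rounds.*
2. *For fixed $\gamma$, as $K\to\infty$,*
$$D(K,\gamma)\ge\frac{\ln K}{\kappa(\gamma)}-O_\gamma(\ln\ln K).$$
3. *If $\gamma\le1/16$ and $\gamma K\ge10^5$, then $D(K,\gamma)\ge\ln(\gamma K)/(4\sqrt\gamma)$.*

*In particular, $D(K,\gamma)\sim\ln K/\kappa(\gamma)$ for each fixed $\gamma$. Moreover, $D(K,\gamma)=\Theta(\gamma^{-1/2}\ln K)$ uniformly over $\gamma\le1/16$ and $K\ge10^4\gamma^{-2}$.*

For example, if the winner wins at least $51\%$ of comparisons against each rival, every doubling of $K$ asymptotically costs about $4.9$ further rounds. If it wins at least two thirds, a doubling costs one round.

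A single round of (1) may remove only an $O(\gamma)$ fraction of the candidates. The square root comes from the interaction between consecutive rounds. The candidates' total shortfall from the threshold is always about $\gamma|S_t|^2$. Yet every candidate met the threshold in the previous round, so its shortfall comes entirely from the opponents just removed. A small elimination therefore forces a large one next: the product of two consecutive eliminated fractions is at least of order $\gamma$.

The lower bound makes this accounting tight against every schedule at once. Responses are arranged in tiers of geometrically decreasing size. Each tier beats the one just below it by almost $1/2$, and all lower tiers by about $\gamma$. When the tier sizes shrink by the factor $e^{-\kappa(\gamma)}$, all undiscovered tiers can be given the same score, so each round exposes only one tier. Appendix B gives both proofs.

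Threshold elimination also tolerates errors. Suppose the sums in (1) are known to within $\xi(|S_t|-1)$, where $\xi<\gamma/2$. Using the threshold $\gamma-\xi$ then gives part 1 with $\kappa(\gamma-2\xi)$ in place of $\kappa(\gamma)$.

### 3.2 Without a margin, finding the winner costs as much as learning everything

**Theorem 4.** *$D(K,0)=K-1$. The lower bound holds even for strictly transitive preferences, and $K-1$ rounds suffice to recover all of $P$.*

The difficulty is thus present without Condorcet cycles. In particular, however an MRS dynamics is tuned, there is a strictly transitive instance on which its policy after $K-2$ rounds does not rank the best response strictly first.

## 4 The Power and Limits of Randomized Schedules

### 4.1 Random anchors remove the dependence on the margin

The *random anchor* schedule starts with a uniform round and the candidate set $S=[K]$. It draws $k$ uniformly from $S$, queries the column $Ae_k$, and replaces $S$ by $\{i\in S:A_{ik}>0\}$. It repeats this until the set is empty, and outputs the last anchor.

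**Theorem 5.**

1. *If a Condorcet winner exists, random anchoring finds it within $1+\lceil\log_2(K/p)\rceil$ rounds with probability at least $1-p$. On strictly transitive matrices, its expected number of rounds is $1+\sum_{j=1}^K1/j$.*
2. *Let $0<\varepsilon<1$ and $T+1\le(1-\varepsilon)\ln K$. For every randomized $T$-round schedule, the infimum of its success probability over strictly transitive matrices is at most $K^{-\varepsilon^2/2}$.*

On transitive preferences, randomization therefore reduces the cost from $K-1$ rounds to about $\ln K$, and the leading constant cannot be improved. The proof constructs a distribution of instances on which every query is, up to a vanishing error, no more informative about the winner than a single anchor.

### 4.2 The Smith set needs nearly $K$ rounds

Call a policy *Smith-top* if it gives every member of the Smith set more probability than every nonmember. When a Condorcet winner exists, this means ranking it first.

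**Theorem 6.** *Let $K\ge9$. Suppose a randomized $T$-round schedule outputs a Smith-top policy with probability at least $2/3$ on every matrix with $1/8\le|A_{ij}|\le3/8$ for all $i\ne j$. Then*
$$T>\frac{\lfloor K/3\rfloor}{3200\,\ln(100K^2)}.$$

By Theorem 4, this is tight up to a logarithmic factor. A random anchor disqualifies half of the remaining candidates for Condorcet winner on average. Membership in the Smith set, by contrast, can hinge on a single comparison, whose effect is hidden by small variations in the others. The proofs for this section are in Appendix C.

## 5 Conclusions

We have measured the cost of instance-dependent sampling in rounds of alignment. For Condorcet winners, threshold elimination is asymptotically optimal among deterministic schedules at every fixed margin, and random anchors make the margin irrelevant. For the Smith set, no schedule does much better than learning the entire matrix.

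These are worst-case results in the population model, and several gaps remain. We have not determined $D(K,\gamma)$ when $K$ is of order $1/\gamma$ or smaller. For randomized schedules and intransitive preferences, the answer lies between $\ln K$ and $\log_2K$ to leading order. The randomized lower bound uses very small margins, and it is open whether a fixed margin allows $o(\ln K)$ rounds.

## A Proof of Proposition 1

For IPO, $\beta^{-1}\ln(\pi/\pi_{\rm ref})$ equals $A\mu$ up to a constant shift. The identity $\mu^\top A\mu=0$ determines the shift.

For DPO, $P_{ij}+P_{ji}=1$ gives
$$L(\theta)=\tfrac12\sum_{i,j}\mu_i\mu_j\ln(e^{\theta_i}+e^{\theta_j})-\sum_i\mu_i\theta_i(P\mu)_i .$$
So the minimizer depends on $P$ only through $P\mu=A\mu+\frac12\mathbf 1$. Conversely, the policy determines $\theta$ up to a shift, and stationarity gives $(P\mu)_i=\sum_j\mu_j\sigma(\theta_i-\theta_j)$. ∎

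In the lower bounds we therefore treat a schedule as an algorithm that queries products $Av$. We extend it arbitrarily to answers that no preference matrix produces.

## B Omitted Proofs in Section 3

### B.1 Proof of Theorem 3, part 1

Write $\kappa=\kappa(\gamma)$ and $m_t=|S_t|-1$. Define the shortfall of $i\in S_t$ by
$$d_t(i)=\sum_{j\in S_t\setminus\{i\}}(\gamma-A_{ij}).$$
Every response with positive shortfall is removed. Skew-symmetry gives
$$\sum_{i\in S_t}d_t(i)=\gamma m_t(m_t+1).$$
For $t\ge2$ and $i\in S_t$, we have $d_{t-1}(i)\le0$, so
$$d_t(i)=d_{t-1}(i)+\sum_{j\in S_{t-1}\setminus S_t}(A_{ij}-\gamma)\le(\tfrac12-\gamma)(m_{t-1}-m_t).$$
At most $m_t-m_{t+1}$ shortfalls are positive. Hence
$$(m_{t-1}-m_t)(m_t-m_{t+1})\ \ge\ \frac{\gamma}{1/2-\gamma}\,m_t^2\ =\ (e^\kappa-1)(1-e^{-\kappa})\,m_t^2, \tag{2}$$
where the equality is the definition of $\kappa$.

Suppose the schedule has not finished after $T\ge2$ rounds, so that $m_{T+1}\ge1$. Put $x_t=\ln(m_t/m_{t+1})$. For $2\le t\le T$, (2) shows that $x_{t-1},x_t>0$ and
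$$\ln(e^{x_{t-1}}-1)+\ln(1-e^{-x_t})\ge\ln(e^\kappa-1)+\ln(1-e^{-\kappa}).$$
Both functions on the left are concave. Their derivatives at $\kappa$ are $e^\kappa/(e^\kappa-1)$ and $1/(e^\kappa-1)$. Bounding them by their tangents at $\kappa$ yields
$$e^\kappa x_{t-1}+x_t\ge(e^\kappa+1)\kappa .$$
Summing over $t=2,\dots,T$ gives
$$(T-1)\kappa\le\sum_{t=1}^Tx_t\le\ln K.$$
So the total number of rounds is at most $2+\ln K/\kappa$.

With errors of size $\xi m_t$ and threshold $\gamma-\xi$, the winner still survives. Every response with positive shortfall relative to $\gamma-2\xi$ is still removed. The argument used only these two facts, so it applies with $\gamma-2\xi$. ∎

### B.2 Proof of Theorem 3, parts 2 and 3

**Lemma 7.** *Let $0<\varepsilon<1/4$, $a=\gamma/(1-\varepsilon)$ and $b=\frac12-2\varepsilon$, and assume $a<b$. Define $\kappa'>0$ by $2\cosh\kappa'-2=a/(b-a)$. If $T\ge1$ and*
$$Ke^{-\kappa'T}\ge T\,(4+1/\kappa'+\varepsilon^{-2}), \tag{3}$$
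*then $D(K,\gamma)>T$.*

*Proof.* Put $r=e^{-\kappa'}$, so that
$$(b-a)(1-r)^2=ar. \tag{4}$$
We answer the queries $v_1,\dots,v_T$ of a deterministic schedule, and then exhibit two consistent matrices with different winners.

**Step 1: tiered matrices.** On pairs of positive integers, define an antisymmetric function $f$ by $f(t,l)=b$ if $t=l+1$, and $f(t,l)=a$ if $t\ge l+2$. Given vectors $\mathbf 1=\rho_0\ge\rho_1\ge\cdots$ in $[0,1]^K$ that tend to $0$, set
$$\phi_t=\rho_{t-1}-\rho_t,\qquad A^\circ=\sum_{t,l\ge1}f(t,l)\,\phi_t\phi_l^\top .$$
For each response $i$, the numbers $\phi_t(i)$ form a probability distribution over tiers. Thus $A^\circ$ is skew-symmetric and $|A^\circ_{ij}|\le b$.

Suppose the sequence is *balanced* for the query $v_s$, meaning that
$$\langle\rho_t,v_s\rangle=r\,\langle\rho_{t-1},v_s\rangle\qquad\text{for all }t\ge s. \tag{5}$$
We claim that $A^\circ v_s$ is then determined by $v_s$ and $\rho_0,\dots,\rho_s$.

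Let $w_l=\langle\phi_l,v_s\rangle$. By (5), $w_{l+1}=rw_l$ for $l\ge s$. So all the $w_l$, and hence all the numbers $g_t=\sum_lf(t,l)w_l$, are determined by these data. Since $\sum_l w_l=\langle\mathbf 1,v_s\rangle$, for $t\ge s+1$ we have
$$\begin{aligned}
g_t-a\langle\mathbf 1,v_s\rangle&=(b-a)(w_{t-1}-w_{t+1})-aw_t-2a\sum_{l>t}w_l\\
&=w_{t-1}\,\frac{1+r}{1-r}\,\big[(b-a)(1-r)^2-ar\big]=0,
\end{aligned}$$
by (4). Consequently
$$A^\circ v_s=\sum_{t\ge1}g_t\phi_t=\sum_{t\le s}g_t\phi_t+a\langle\mathbf 1,v_s\rangle\,\rho_s, \tag{6}$$
which proves the claim.

**Step 2: choosing the tiers online.** Let $U_t=\{i:\rho_t(i)=1\}$. On receiving $v_t$, put $U=U_{t-1}$ and consider the polytope
$$\Big\{x\in[0,1]^U:\ \sum_{i\in U}v_s(i)x_i=r\sum_{i\in U}v_s(i)\ \text{ for } s=1,\dots,t\Big\}.$$
It contains $r\mathbf 1$. Choose a vertex $x$ that maximizes $\sum_ix_i$. This sum is at least $r|U|$. Since there are only $t$ equality constraints, at most $t$ coordinates of $x$ lie strictly between $0$ and $1$.

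Set $\rho_t=x$ on $U$ and $\rho_t=r\rho_{t-1}$ outside $U$. Answer the query with the right side of (6), for $s=t$. After round $T$, continue with $\rho_t=r\rho_{t-1}$.

The resulting sequence is nonincreasing, tends to $0$, and satisfies (5) for every $s\le T$. By Step 1, its matrix $A^\circ$ agrees with all the answers. Also $|U_t|\ge r|U_{t-1}|-t$. Using $1/(1-r)\le1+1/\kappa'$ and (3), we obtain
$$|U_T|\ge r^TK-\frac T{1-r}\ge T(1+\varepsilon^{-2})+2. \tag{7}$$

**Step 3: planting a winner.** Let $\Pi$ be the orthogonal projection onto the span of the queries. Since $\operatorname{tr}\Pi\le T$, (7) gives at least two responses $c\in U_T$ with $\Pi_{cc}\le1/(1+\varepsilon^{-2})$. Fix either one, and define
$$u=\frac{(I-\Pi)e_c}{1-\Pi_{cc}},\qquad z_j=a-A^\circ_{cj},\qquad A=A^\circ+uz^\top-zu^\top .$$
The vector $u$ is orthogonal to every query. So is $z$, because $\rho_s(c)=1$ and (6) give $(A^\circ v_s)_c=a\langle\mathbf 1,v_s\rangle$. Hence the skew-symmetric matrix $A$ agrees with all the answers.

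We have $u_c=1$, and $\Pi^2=\Pi$ gives
$$\sum_{j\ne c}u_j^2=\frac{\Pi_{cc}}{1-\Pi_{cc}}\le\varepsilon^2.$$
Since $z_c=a$, every $j\ne c$ satisfies
$$A_{cj}=a(1-u_j)\in[\gamma,\ a(1+\varepsilon)]\subset[\gamma,\tfrac12).$$
For $i,j\ne c$, we have $|A_{ij}|\le b+2\varepsilon(a+b)<1/2$. So $A$ defines a preference matrix in which $c$ wins with margin $\gamma$. The two choices of $c$ produce the same answers, and the schedule errs on at least one. ∎

*Part 2.* Take $\varepsilon=1/\ln K$. For large $K$ we have $a<b$ and $\kappa'=\kappa(\gamma)+O_\gamma(1/\ln K)$. Let
$$T=\lfloor(\ln K-4\ln\ln K)/\kappa'\rfloor.$$
The left side of (3) is at least $\ln^4K$, and the right side is $O_\gamma(\ln^3K)$. So Lemma 7 applies, and $T=\ln K/\kappa(\gamma)-O_\gamma(\ln\ln K)$.

*Part 3.* Take $\varepsilon=1/16$. Then $a\le1/15$, $b=3/8$, and $a/(b-a)\le128\gamma/37<4\gamma$. It follows that
$$\sqrt{2\gamma}\le\kappa(\gamma)\le\kappa'\le2\sqrt\gamma.$$
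Let $T=\lfloor\ln(\gamma K)/(4\sqrt\gamma)\rfloor\ge1$. The left side of (3) is at least $\sqrt{\gamma K}/\gamma$, and the right side is at most $17\ln(\gamma K)/\gamma$. Since $\sqrt x\ge17\ln x$ for $x\ge10^5$, Lemma 7 gives $D(K,\gamma)\ge T+1$.

Finally, $\gamma\le1/16$ and $K\ge10^4\gamma^{-2}$ imply $\gamma K\ge10^5$ and $\ln(\gamma K)\ge\frac12\ln K$. This gives the uniform statement. ∎

### B.3 Proof of Theorem 4

We first put the queries in a normal form, which is also used in Appendix C.

**Lemma 8.** *For a schedule with $T<K$ queries, we may assume the following. Each query $v_t$ has a pivot $k_t$, vanishes at $k_1,\dots,k_{t-1}$, and satisfies $v_t(k_t)=\|v_t\|_\infty=1$. With $N_t=[K]\setminus\{k_1,\dots,k_t\}$, the schedule receives only*
$$y_t(i)=A_{ik_t}+\sum_{j\in N_t}A_{ij}v_t(j),\qquad i\in N_t. \tag{8}$$

*Proof.* Subtract a combination of earlier queries to clear the earlier pivots. If nothing remains, the original answer is already known, and we query a new coordinate vector instead. Divide by a coordinate of largest absolute value, and call that coordinate $k_t$. Then (8) lists the coordinates of $Av_t$ in $N_t$.

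The other coordinates are redundant. We have $\langle v_t,Av_t\rangle=0$ and $\langle v_s,Av_t\rangle=-\langle v_t,Av_s\rangle$ for $s<t$. These equations determine the coordinates $k_t,k_{t-1},\dots,k_1$ of $Av_t$ in turn. ∎

*Lower bound.* Let $T=K-2$ and $\delta=1/(4K)$. Answer $y_t(i)=\delta^t$ for all $t$ and all $i\in N_t$. Two responses $c,c'$ remain in $N_T$. Set $A_{cc'}=\pm\delta^{K-1}$, and solve (8) for the entries $A_{ik_t}$ in the order $t=T,\dots,1$.

Inductively, entries within $N_t$ have absolute value at most $2\delta^{t+1}$. The sum in (8) is then at most $2K\delta^{t+1}=\delta^t/2$ in absolute value. Hence $A_{ik_t}\in[\delta^t/2,\,3\delta^t/2]$ for $i\in N_t$, which continues the induction. Both signs therefore give strictly transitive preference matrices consistent with the answers. One has winner $c$ and the other has winner $c'$.

*Upper bound.* Query $\mathbf 1,e_1,\dots,e_{K-2}$. The difference of two consistent matrices is skew-symmetric and has rank at most one, so it is zero. ∎

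## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 5

*Part 1.* The winner stays in $S$ until it is drawn, and $S$ becomes empty exactly then. Among $n$ candidates, at most $\binom n2$ ordered pairs have $A_{ik}>0$. So each anchor at least halves the expected size of $S$. By Markov's inequality, $S$ is nonempty after $t$ anchors with probability at most $K2^{-t}$.

In the strictly transitive case, the new size is uniform on $\{0,\dots,n-1\}$. The expected number of anchors satisfies $E_0=0$ and $E_n=1+\frac1n\sum_{j<n}E_j$, whose solution is $E_n=\sum_{j\le n}1/j$.

*Part 2.* Fix $0<\delta<1/4$. Draw a uniformly random ranking, with rank $1$ the best, and put $\omega_j=\delta^{K+1-\operatorname{rank}(j)}$. Whenever $i$ is ranked above $j$, draw $A_{ij}$ independently and uniformly from $[\omega_j,2\omega_j]$. Condition on the schedule's seed and apply Lemma 8.

Let $R_t\subseteq N_t$ be the set of responses ranked above all of $k_1,\dots,k_t$, with $R_0=[K]$. We compare the real run with an *idealized run*, in which (8) is replaced by
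$$y_t(i)=A_{ik_t}+\sum_{j\in N_t:\ \{i,j\}\not\subseteq R_t}A_{ij}v_t(j). \tag{9}$$

**Step 1: the idealized run rarely succeeds.** After round $t$, reveal the ranks of all responses outside $R_t$ and all entries outside $R_t\times R_t$. This information determines the answers (9) so far. The law of the revealed entries does not depend on the order within $R_t$. By induction on $t$, that order is therefore conditionally uniform.

Put $n_t=|R_t|$. If $k_{t+1}\notin R_t$, then $n_{t+1}=n_t$. Otherwise $n_{t+1}$ is conditionally uniform on $\{0,\dots,n_t-1\}$. The success probability is at most $\mathbb E[1/\max(n_T,1)]$.

Let $\Phi(n)=\prod_{j=1}^n(1-\varepsilon/j)$, with $\Phi(0)=1$. The identity $(n+1)\Phi(n+1)-n\Phi(n)=(1-\varepsilon)\Phi(n)$ telescopes to
$$\frac1n\sum_{j=0}^{n-1}\Phi(j)=\frac{\Phi(n)}{1-\varepsilon}.$$
This gives $\mathbb E\,\Phi(n_T)\le\Phi(K)(1-\varepsilon)^{-T}$, and also $1/\max(n,1)\le\Phi(n)/(1-\varepsilon)$. Since $\Phi(K)\le K^{-\varepsilon}$, the success probability is at most
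$$K^{-\varepsilon}(1-\varepsilon)^{-(T+1)}\le K^{-\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)}\le K^{-\varepsilon^2/2}.$$

**Step 2: the two runs are close.** Fix the ranking, so that $A$ is uniform on a box $\mathcal B\subset\mathbb R^{\binom K2}$. Let $\Psi(A)$ list the real answers $y_1,\dots,y_T$, followed by the entries within $N_T$. Define $\widetilde\Psi$ in the same way for the idealized run.

Both maps are volume-preserving bijections of $\mathbb R^{\binom K2}$. Indeed, once $y_1,\dots,y_{t-1}$ are fixed, so are $v_t$, $k_t$ and $R_t$. Passing from $(A_{ik_t})_{i\in N_t}$ to $y_t$ then adds a function of the entries within $N_t$. Each such step is invertible and preserves volume by Fubini's theorem.

Thus $\Psi(A)$ and $\widetilde\Psi(A)$ are uniform on sets of equal volume. Their total variation distance is $\Pr(\widetilde A\notin\mathcal B)$, where $\widetilde A=\widetilde\Psi^{-1}(\Psi(A))$.

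The real run on $A$ and the idealized run on $\widetilde A$ have the same queries and answers. The difference $E=\widetilde A-A$ vanishes within $N_T$. Comparing (8) with (9) gives, for $i\in N_t$,
$$E_{ik_t}=\sum_{j\in N_t:\,\{i,j\}\subseteq R_t}A_{ij}v_t(j)\ -\sum_{j\in N_t:\,\{i,j\}\not\subseteq R_t}E_{ij}v_t(j).$$
Let $\bar\omega_t=\min_{s\le t}\omega_{k_s}$, which is nonincreasing in $t$. Entries of $A$ within $R_t$ have absolute value at most $2\delta\bar\omega_t$. Writing $M_t=\max_{i,j\in N_t}|E_{ij}|$, with $N_0=[K]$, we get
$$M_T=0,\qquad M_{t-1}\le K(2\delta\bar\omega_t+M_t).$$
Backward induction gives $M_{t-1}\le C_K\delta\bar\omega_t$, where $C_K$ depends only on $K$.

The side of $\mathcal B$ belonging to $A_{ik_t}$ has length at least $\omega_{k_t}\ge\bar\omega_t$. So each entry moves by at most a fraction $C_K\delta$ of its side length. A union bound gives $\Pr(\widetilde A\notin\mathcal B)\le K^2C_K\delta$.

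Averaging over rankings and seeds, the real success probability is at most $K^{-\varepsilon^2/2}+K^2C_K\delta$. Every matrix drawn is strictly transitive, so letting $\delta\to0$ proves the claim. ∎

### C.2 Proof of Theorem 6

**Step 1: the instances.** Let $m=\lfloor K/3\rfloor$. Split the responses into a head set $H$ of size $K-2m\geq m\geq 3$ and a list $p_1,q_1,\dots,p_m,q_m$. Choose distinct $h_1,\dots,h_m\in H$.

Let $A^0$ have off-diagonal entries $\pm1/4$, oriented as follows. The tournament on $H$ is strongly connected, every member of $H$ beats the whole list, and earlier members of the list beat later ones. For each $l\le m$, define two modifications:

- $A^{l,p}$ reverses the comparison between $h_l$ and $p_l$.
- $A^{l,q}$ reverses the comparison between $h_l$ and $q_l$, and the one between $p_l$ and $q_l$.

Put $H_l=H\cup\{p_s,q_s:s<l\}$. In $A^{l,p}$, the set $H_l\cup\{p_l\}$ is strongly connected and beats its complement, so it is the Smith set. Likewise, the Smith set of $A^{l,q}$ is $H_l\cup\{q_l\}$. A Smith-top policy must order $p_l$ and $q_l$ in opposite ways in the two cases.

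Add noise $\eta Z$ to each matrix, where $Z$ is skew-symmetric with independent standard Gaussian entries above the diagonal, and $\eta^{-2}=128\ln(100K^2)$. By a union bound, all noise entries are at most $1/8$ in absolute value with probability at least $0.99$. On that event the signs are unchanged and the hypothesis of the theorem applies. Hence the output ranks $p_l$ above $q_l$ with probability
$$\text{at least }0.66\text{ under }A^{l,p}+\eta Z,\qquad\text{at most }0.34\text{ under }A^{l,q}+\eta Z. \tag{10}$$

**Step 2: the information in $T$ rounds.** Give skew-symmetric matrices the norm $\|X\|^2=\sum_{i<j}X_{ij}^2$. Each coordinate of each answer is a linear functional of the matrix. Let $W$ be the span of these functionals, and let $\Pi$ project onto the span of the queries.

We use the usual change of measure for adaptive Gaussian measurements (cf. Arias-Castro et al., 2013). Orthonormalize the functionals in the order they are observed, discarding dependent ones. Given the past, each new measurement is Gaussian with variance $\eta^2$, centered at the value of that functional on the mean matrix. Let $\mathbb P_\Delta$ be the law of the seed and answers under $A^0+\Delta+\eta Z$. The chain rule gives
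$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\Delta)=\frac{\mathbb E_0\|\operatorname{proj}_W\Delta\|^2}{2\eta^2}. \tag{11}$$

The orthogonal complement of $W$ is $\{X:X\Pi=0\}$, and the projection onto it is $X\mapsto(I-\Pi)X(I-\Pi)$. For $i\ne j$, it follows that
$$\|\operatorname{proj}_W(e_ie_j^\top-e_je_i^\top)\|^2=1-(1-\Pi_{ii})(1-\Pi_{jj})+\Pi_{ij}^2\le\Pi_{ii}+\Pi_{jj}, \tag{12}$$
using $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$.

Set $L_l=\Pi_{h_lh_l}+\Pi_{p_lp_l}+\Pi_{q_lq_l}$. Each of $A^{l,p}$ and $A^{l,q}$ changes at most two comparisons of $A^0$, by $1/2$ each. By (12) and $\|X+Y\|^2\le2\|X\|^2+2\|Y\|^2$, both differences $\Delta$ satisfy $\|\operatorname{proj}_W\Delta\|^2\le L_l$.

**Step 3: conclusion.** The triples $\{h_l,p_l,q_l\}$ are disjoint, so $\sum_lL_l\le\operatorname{tr}\Pi\le T$. Some $l$ therefore has $\mathbb E_0L_l\le T/m$.

Suppose $T\le m\eta^2/25$. For this $l$, both divergences in (11) are at most $1/50$. By Pinsker's inequality, both modified laws are within total variation distance $1/10$ of $\mathbb P_0$, and hence within $1/5$ of each other. This contradicts (10). So $T>m\eta^2/25$, which is the stated bound. ∎
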